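# TIGHT RATES FOR GRADIENT METHODS WITH RELAXED CONSTRAINT PROJECTION: THE EXPONENT 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Bertsekas proved an $\mathcal O(1/\sqrt k)$ rate for a method that alternates stochastic gradient steps with relaxed projections onto sampled constraint sets. We determine how far this rate can be improved for convex, Lipschitz, smooth objectives and linearly regular sets. Take two sets sampled by a symmetric Markov chain, and choose the best deterministic stepsizes in $[0,1]$, relaxation parameters in $[0,2]$, and averaging weights. For normalized problems and $k\ge\eta\ge4$, the worst-case error after $k$ iterations is of order
$$\frac{\sqrt\eta}{k}+\Big(\frac{L\eta}{k^2}\Big)^{1/3}+\sqrt{\frac{q\eta}{k}}+\frac{\sigma}{\sqrt k}.$$
Here $\eta$ is the regularity constant, $L\le1$ the smoothness constant, $q\le1/2$ the probability of repeating a set, and $\sigma\le1$ the noise level. The exponent $2/3$ arises because curvature of the objective damps the oscillations created by over-relaxation. It cannot be improved by any method composed of gradient or proximal steps with bounded stepsizes, relaxed projections, and convex combinations. A single problem in $\Re^4$ shows this for all $k$, up to a logarithmic factor. If such a method can project onto intersections of $r<m$ of the $m$ constraints, then with exact gradients and $L>0$ the best exponent is $2/3$ for $m\le2r$ and $1/2$ for $m>2r$.

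**Key words.** random projection, over-relaxation, lower bound, linear regularity, Markov sampling

**AMS subject classification.** 90C25

## 1. Introduction.

We study the problem
$$\min_{x\in X}\ f(x),\qquad X=\cap_{i=1}^mX_i,\tag{1}$$
where $f:\Re^n\mapsto\Re$ is convex and the sets $X_i$ are closed and convex. Wang and Bertsekas [WB16] developed a framework for solving (1) with one sampled constraint per iteration. Its gradient version is the following, where we have enlarged the parameter ranges to closed intervals.

> **Algorithm 1.** Gradient method with relaxed constraint projection.
>
> **Input:** $x_0$, stepsizes $\alpha_t\in[0,1]$, relaxation parameters $\beta_t\in[0,2]$.
>
> **For** $t=0,\dots,k-1$, obtain a sample gradient $g_t$ at $x_t$ and an index $w_t$, and set
> $$z_t=x_t-\alpha_tg_t,\qquad x_{t+1}=z_t-\beta_t(z_t-\Pi_{w_t}z_t).$$
> **Output:** a convex combination $\hat x$ of $x_0,z_0,\dots,z_{k-1},x_k$.

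They obtained an optimality error of $\mathcal O(1/\sqrt k)$ for independent, cyclic, most distant, and Markov sampling of the constraints. They also observed that gradient noise makes this order unavoidable. This leaves open what the constraints themselves cost, and whether other stepsizes or sampling schemes do better when the noise is small.

We answer these questions for smooth objectives. The error of an output point is measured by
$$\mathrm{err}(x)=f(\Pi x)-f^*+\mathrm d(x),$$
where $\Pi$ is the projection onto $X$ and $\mathrm d$ is the distance to $X$. In [WB16], by comparison, the iterates are projected before averaging and the distance is squared. Throughout, $f$ is $1$-Lipschitz with an $L$-Lipschitz gradient, $L\le1$. The sets are linearly regular with constant $\eta\ge4$, and $x_0$ is within unit distance of a solution.

Our first contribution is the worst-case order of Algorithm 1 for two constraints (Theorem 3). Suppose that the sampled index repeats with probability $q\le1/2$ and that the gradient noise has level $\sigma\le1$. For $k\ge\eta$, the best deterministic parameters give an expected error of
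$$\Theta\left(\frac{\sqrt\eta}{k}+\Big(\frac{L\eta}{k^2}\Big)^{1/3}+\sqrt{\frac{q\eta}{k}}+\frac{\sigma}{\sqrt k}\right).\tag{2}$$
Constant stepsizes, tuned to the horizon and the problem constants, attain this order. With exact gradients and $L>0$, cyclic sampling ($q=0$) therefore gives $k^{-2/3}$, while independent sampling ($q=1/2$) gives $k^{-1/2}$.

Our second contribution is that the $k^{-2/3}$ lower bound holds well beyond Algorithm 1 (Theorem 2). A method may store all past points, take convex combinations, project in parallel, and take arbitrarily many gradient or proximal steps with bounded stepsizes. It may also choose its parameters with full knowledge of the problem.

Our third contribution concerns the use of several constraints at once, a direction suggested at the end of [WB16]. Suppose that the methods just described may project onto the intersection of any $r<m$ sets. With exact gradients and $L>0$, the best exponent is $2/3$ if $m\le2r$. If $m>2r$, it is $1/2$, even for linear $f$.

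**Related works.** Random feasibility updates were analyzed by Nedić [Ned11] and in [WB16]. Wang, Chen, Liu, and Gu [WCLG15] made the dependence on the regularity constant explicit and used several samples per iteration. Chakraborty and Nedić [CN26] treated adaptive stepsizes. For general convex objectives, the rates in [WB16], [WCLG15], and [CN26] have exponent $1/2$. Our lower bounds cover the averaging and max-distance schemes of [WCLG15], but not its polyhedral scheme.

For linear $f$, two alternating sets, and $\beta_t=2$, Algorithm 1 with constant stepsize is the Peaceman–Rachford method [LM79] after a translation. Its ergodic $\mathcal O(1/k)$ rate is known from Davis and Yin [DY16], so that special case of our upper bound is not new. Acceleration by over-relaxation is also known for two subspaces [FG17] and for two-block least squares [PY24]. We know of no earlier upper or lower bound giving the second term of (2), or the dependence on $q$ in the third.

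Baillon, Combettes, and Cominetti [BCC12] and Ryu [Ryu20] found qualitative obstructions that appear on passing from two sets or operators to three. The case $m>2r$ of Theorem 2 is a quantitative statement in the same spirit.

Our lower bounds concern a specified class of updates and are not bounds for all methods with a projection oracle. The primal-dual method of Kundu, Bach, and Bhattacharyya [KBB18] attains $\mathcal O(1/k)$ for smooth objectives; see also [DY17]. Our results show that this rate requires leaving the class.

**Outline.** Section 2 defines the class of methods and a family of hard problems. Section 3 reduces lower bounds to the construction of a convex function that we call a budget, and section 4 constructs three budgets. Section 5 analyzes Markov sampling of two constraints. Section 6 assembles the rates, and section 7 concludes.

**Notation.** We write $X_I=\cap_{i\in I}X_i$, denote by $\Pi_I$ the projection onto $X_I$, and call $R_I=2\Pi_I-\mathrm{Id}$ the reflection. For a scalar $a$, let $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$.

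## 2. Assumptions and preliminaries.

We fix constants $\eta\ge4$ and $L\in[0,1]$. The dimension $n$ is arbitrary.

**ASSUMPTION 1.** *The function $f$ is convex and differentiable, $\|\nabla f\|\le1$, and $\nabla f$ is $L$-Lipschitz. Problem (1) has a solution $x^*$ with $\|x_0-x^*\|\le1$, and*
$$\mathrm d^2(x)\le\eta\max_i\|x-\Pi_ix\|^2\qquad\forall\,x\in\Re^n.$$

Under this assumption, $\mathrm{err}$ is $2$-Lipschitz and
$$|f(x)-f^*|\le\mathrm{err}(x)\le f(x)-f^*+2\,\mathrm d(x).\tag{3}$$

We use two standard facts. First, let $S$ be closed and convex, $y\in S$, and $\beta\in[0,2]$. Then $\mathrm{Id}-\Pi_S$ and $\mathrm{Id}-\beta(\mathrm{Id}-\Pi_S)$ are nonexpansive, and [WB16, Lemma 2(a)]
$$\|x-\beta(x-\Pi_Sx)-y\|^2\le\|x-y\|^2-\beta(2-\beta)\|x-\Pi_Sx\|^2.\tag{4}$$
Second, a convex function with an $L$-Lipschitz gradient satisfies [Nes04, Theorem 2.1.5]
$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|x-y\|^2,\tag{5}$$
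where the left side is read as zero if $L=0$. Consequently $\mathrm{Id}-\alpha\nabla f$ is nonexpansive when $\alpha\ge0$ and $\alpha L\le1$.

We now define the class of methods. Fix a block size $r$ with $1\le r<m$ and a stepsize bound $A\ge1$. Below, $\alpha\in[0,A]$, $\beta\in[0,2]$, and $1\le|I|\le r$ are arbitrary.

- An *optimality update* maps $x$ to $x-\alpha\nabla f(x)$, or to the minimizer of $\alpha f(v)+\frac12\|v-x\|^2$ over $v\in\Re^n$.
- A *feasibility update* maps $x$ to $x-\beta(x-\Pi_Ix)$, or to the minimizer of $\alpha f(v)+\frac12\|v-x\|^2$ over $v\in X_I$.

Let $\mathcal R_0$ be the smallest convex set that contains $x_0$ and is closed under optimality updates. Let $\mathcal R_{k+1}$ be the smallest convex set that is closed under optimality updates and contains $\mathcal R_k$ and all its images under feasibility updates.

With exact gradients, every output of Algorithm 1 lies in $\mathcal R_k$, whatever the sampling scheme. The constrained proximal iteration (4) of [WB16] is covered as well. For nonlinear $f$, we do not cover the implicit iteration obtained from (5)–(6) of [WB16] by evaluating the gradient at $x_{k+1}$ with $\beta_k\ne1$.

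The first lemma shows that it suffices to examine gradient steps and reflections.

**LEMMA 1.** *Let $f$ be convex with an $\ell$-Lipschitz gradient, where $A\ell\le1$. Let $\Omega\ni x_0$ be closed and convex, let $\Phi:\Re^n\mapsto\Re$ be convex, and let $\Delta\ge0$. Suppose that gradient steps and the reflections $R_I$ map $\Omega$ into itself. Suppose also that, on $\Omega$, gradient steps do not increase $\Phi$ and reflections increase it by at most $\Delta$. Then $\mathcal R_k\subset\Omega$, and $\Phi\le\Phi(x_0)+k\Delta$ on $\mathcal R_k$.*

*Proof.* A relaxed projection equals $(1-\beta/2)\mathrm{Id}+(\beta/2)R_I$. It therefore preserves $\Omega$ and increases $\Phi$ by at most $\beta\Delta/2$.

For $x\in\Omega$, the map
$$v\mapsto\Pi_I\Big(\tfrac12x+\tfrac12\big(v-\alpha\nabla f(v)\big)\Big)$$
is a contraction of $\Omega$ into itself. Its fixed point $v\in\Omega$ satisfies the optimality condition of the proximal problem over $X_I$. Moreover, $\Phi(v)\le\frac12\Phi(x)+\frac12\Phi(v)+\frac12\Delta$, so $\Phi(v)\le\Phi(x)+\Delta$. The same argument without $\Pi_I$ shows that an unconstrained proximal step preserves $\Omega$ and does not increase $\Phi$. Since the sublevel sets of $\Phi$ are convex, the claim follows by induction on $k$. □

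We next introduce the hard problems. Call $\varphi:\Re\mapsto\Re$ *admissible* if it is convex, differentiable, and nonconstant, $\varphi(0)=0$, $0\le\varphi'\le1$, and $\varphi'$ is $1$-Lipschitz. Write $x=(u,y,s)\in\Re\times\Re^m\times\Re$, let $\gamma=\sqrt\eta/4\ge1/2$, and set
$$X_i=\Big\{(u,y,s)\ \Big|\ y\ge0,\ \ \textstyle\sum_jy_j\ge\varphi(u),\ \ \gamma y_i\le s\Big\},\qquad x_0=(1,0,0).\tag{6}$$
The objective is $f_\ell$ for some $\ell\in[0,L]$, where $f_0(x)=s$ and, for $\ell>0$,
$$f_\ell(x)=H\big(\|(y,s+1/\ell)\|\big),\qquad H(t)=\begin{cases}\ell t^2/2,&t\le1/\ell,\\ t-1/(2\ell),&t\ge1/\ell.\end{cases}\tag{7}$$
This Huber function is convex, and its gradient is $\ell$-Lipschitz with norm at most $1$. The gradient equals $c\,(0,y,s+1/\ell)$ for some $c=c(x)\in(0,\ell]$. Hence a gradient step with $\alpha\ell\le1$ lands on the segment from $x$ to $(u,0,-1/\ell)$.

**LEMMA 2.** *For admissible $\varphi$, problem (6)–(7) satisfies Assumption 1 with $x^*=0$. With $\bar\delta=\sup\varphi'$,*
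$$\mathrm{err}(u,y,s)\ge\min\{1/\bar\delta,\ \gamma/m\}\,\varphi(u).$$

*Proof.* On $X$ we have $f_\ell(x)-f_\ell(0)\ge s\ge(\gamma/m)\varphi(u)_+$, so $0\in X$ is optimal. If $\hat u$ is the first coordinate of $\Pi x$, then $\varphi(u)\le\varphi(\hat u)_++\bar\delta\,\mathrm d(x)$. This gives the error bound.

To check regularity, let $D=\max_i\|x-\Pi_ix\|$ and $(u^1,y^1,s^1)=\Pi_1x$. For every $i$ we have $\gamma y_i-s\le\sqrt{1+\gamma^2}\,D$ and $y_i^1\le y_i+D$. Thus
$$\Big(u^1,\ y^1,\ s+\big(\gamma+\sqrt{1+\gamma^2}\big)D\Big)\in X,$$
and $\mathrm d^2(x)\le(3+4\gamma^2)D^2\le\eta D^2$. □

**LEMMA 3.** *Consider the sets (6) with admissible $\varphi$, and let $I\ne\emptyset$. Write $x=(u,y,s)$, $\Pi_Ix=(\bar u,\bar y,\bar s)$, and $\tilde x=R_Ix=(\tilde u,\tilde y,\tilde s)$. There is $\theta\ge0$ such that:*

(a) *$u=\bar u+\theta\varphi'(\bar u)$ and $\tilde u=\bar u-\theta\varphi'(\bar u)$. If $\theta>0$, then $\sum_j\bar y_j=\varphi(\bar u)$.*

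(b) *For $j\notin I$, we have $y_j\le\bar y_j-\theta$ and $\tilde y_j\ge\theta$.*

(c) *$\sum_j\tilde y_j+\gamma\tilde s\ge\sum_jy_j+\gamma s+2m\theta$.*

(d) *$u^2-\tilde u^2\ge4\theta\varphi(\bar u)\ge0$.*

(e) *$\tilde u^2+\|\tilde y\|^2+c\tilde s^2\le u^2+\|y\|^2+cs^2$ for every $c\in[0,1]$.*

*Proof.* The constraints defining $X_I$ satisfy Slater's condition. So there are multipliers $\theta\ge0$ and $\mu,\lambda\in\Re_+^m$, with $\lambda_j=0$ for $j\notin I$, such that
$$x-\Pi_Ix=\Pi_Ix-\tilde x=\Big(\theta\varphi'(\bar u),\ \ (-\theta-\mu_j+\gamma\lambda_j)_{j=1}^m,\ \ -\textstyle\sum_j\lambda_j\Big).$$
Together with complementary slackness and $\bar y\ge0$, this gives (a)–(c).

By convexity, $\bar u\varphi'(\bar u)\ge\varphi(\bar u)$. Hence $u^2-\tilde u^2=4\theta\bar u\varphi'(\bar u)\ge4\theta\varphi(\bar u)$, and the last quantity is nonnegative by (a). This proves (d).

Finally, $\|\tilde x\|\le\|x\|$ by (4), and $\tilde s^2-s^2=4\bar s\sum_j\lambda_j\ge0$. These two facts give (e). □

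From now on, let $\Omega=\{x\mid u^2+\|y\|^2\le1\}$. This set is preserved by gradient steps with $\alpha\ell\le1$ and, by (e), by reflections. Since $|I|<m$, part (b) shows that
$$\theta\le\|\tilde y\|\le1\qquad\text{for }x\in\Omega.\tag{8}$$

## 3. The slow progress theorem.

To reduce its error, a method must decrease $u$. Gradient steps leave $u$ unchanged, and a reflection decreases it by $2\theta\varphi'(\bar u)$. We therefore need to limit the accumulated multipliers $\theta$, in a way that is stable under convex combinations.

For a given $\ell$, call $(W,\rho)$ a *budget* if $W:\Re^{m+2}\mapsto[0,\infty)$ is convex, $\rho\ge0$, and the following hold for every admissible $\varphi$ and every $x\in\Omega$:

(i) a gradient step for $f_\ell$ with $\alpha\in[0,A]$ does not increase $W$;

(ii) $W(\tilde x)\le W(x)-\theta+\rho$ whenever $1\le|I|\le r$, with $\tilde x$ and $\theta$ as in Lemma 3.

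One of our choices of $\varphi$ will be the function $\varphi_*$ that vanishes for $u\le0$, equals $\frac12e^{-2/u}$ on $(0,1]$, and continues along its tangent for $u\ge1$. On $(0,1]$,
$$\varphi_*'(u)=u^{-2}e^{-2/u}\le e^{-2},\qquad0\le\varphi_*''(u)=2(1-u)u^{-4}e^{-2/u}\le32e^{-4}<1,$$
so $\varphi_*$ is admissible.

**THEOREM 1** (slow progress theorem). *Consider problem (6)–(7) with $A\ell\le1$. Let $(W,\rho)$ be a budget, and let*
$$T\ge\max\{4,\ 1+2W(x_0)+2k\rho\}.$$

(a) *If $\varphi(u)=u/(2T)$, then every $x\in\mathcal R_k$ satisfies $\mathrm{err}(x)\ge\min\{1/2,\ \gamma/(4mT)\}$.*

(b) *If $\varphi=\varphi_*$, then every $x\in\mathcal R_k$ satisfies*
$$\mathrm{err}(x)\ge\frac{\min\{1,\gamma/m\}}{110\,T\ln^4(5T)}.$$

In part (a), the sets are polyhedral cones that depend on $k$. In part (b), they do not depend on $k$.

*Proof. Step 1 (bound the decrease of $u$).* Fix $b\in(0,1]$, let $\delta=\varphi'(b)$, and define the convex function
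$$\Phi(x)=(b-\delta-u)_++2\delta W(x).$$
Gradient steps do not increase $\Phi$ on $\Omega$. Consider a reflection of $x\in\Omega$.

If $\bar u\ge b$, then (8) and the monotonicity of $t\mapsto t-\varphi'(t)$ give $\tilde u\ge\bar u-\varphi'(\bar u)\ge b-\delta$. The first term of $\Phi(\tilde x)$ then vanishes. If $\bar u<b$, then $u-\tilde u\le2\delta\theta$. In both cases the first term increases by at most $2\delta\theta$, so condition (ii) yields $\Phi(\tilde x)\le\Phi(x)+2\delta\rho$.

Since $\Phi(x_0)=2\delta W(x_0)$ and $W\ge0$, Lemma 1 gives
$$u\ge b-T\varphi'(b)\qquad\text{on }\mathcal R_k.\tag{9}$$

*Step 2 (linear $\varphi$).* Taking $b=1$ in (9) gives $u\ge1/2$. Lemma 2 then proves (a).

*Step 3 (the function $\varphi_*$).* Since $T\ge4>e^4/16$, there is $b\in(0,1/2]$ with $b^4e^{2/b}=T$. Then (9) reads $u\ge b-b^2$. Using $2/(b-b^2)\le2/b+4$, we obtain
$$\varphi_*(u)\ge\tfrac12e^{-4}\,b^4/T.$$
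Also $b^4e^{1/b}\ge(e/4)^4>1/5$, so $1/b\le\ln(5T)$. Since $2e^4<110$, Lemma 2 proves (b). □

## 4. Construction of budgets.

In this section we construct three budgets, for which $T$ grows like $k$, $k^{2/3}$, and $k^{1/2}$.

**4.1. A budget for every objective.** The first is immediate from (8).

**PROPOSITION 1.** *The pair $W=0$, $\rho=1$ is a budget, and Theorem 1 applies with $T=4k$.*

**4.2. A budget from curvature.** The following heuristic explains the exponent $2/3$. Sustained multipliers of size $\theta$ require $y$ to oscillate with amplitude about $\theta$. Each reflection then raises $s$ by about $\theta/\gamma$. The gradient steps that undo this rise also shrink $y$, and remove about $\ell\theta^3/\gamma$ from the energy $u^2+\|y\|^2$. Only one unit of energy is available. So $k$ reflections can sustain only $\theta\approx(\gamma/(\ell k))^{1/3}$.

The next proposition turns this into a proof.

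**PROPOSITION 2.** *Let $\ell\in(0,1]$, $A\ell\le1$, and $k\ge\gamma/\ell$. There is a budget for which Theorem 1 applies with*
$$T=6\sqrt m\,(\gamma k^2/\ell)^{1/3}.$$

*Proof.* Let $\tau=(\gamma/(\ell k))^{1/3}\le1$, and define
$$V(x)=\frac{\gamma}{\ell\tau^2}\big(\|y\|^2+\tau^2\ell^2s^2\big)-\sum_jy_j-\gamma s-\frac{2\gamma}{\ell},$$
$$W(x)=\frac1{2m}\Big(\frac{\gamma}{\ell\tau^2}\,u^2+V(x)_+\Big),\qquad\rho=2\sqrt m\,\tau.$$
The function $V_+$ is convex and nonnegative, and it vanishes at $(u,0,-1/\ell)$. A gradient step moves toward this point and fixes $u$. This proves condition (i). For condition (ii), we distinguish two cases.

Suppose that $V(\tilde x)>0$. Since $V(x)_+\ge V(x)$, Lemma 3(c) and Lemma 3(e) with $c=\tau^2\ell^2$ give
$$2m\big(W(\tilde x)-W(x)\big)\le\frac{\gamma}{\ell\tau^2}(\tilde u^2-u^2)+V(\tilde x)-V(x)\le-2m\theta.$$

Suppose instead that $V(\tilde x)\le0$. Then $W(\tilde x)\le W(x)$ by Lemma 3(d). Multiplying $V(\tilde x)\le0$ by $\ell/\gamma\le2$ and using $\|\tilde y\|\le1$, we obtain
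$$\frac{\|\tilde y\|^2}{\tau^2}\le2+(\ell\tilde s-\ell^2\tilde s^2)+\frac\ell\gamma\sum_j\tilde y_j\le\frac94+2\sqrt m\le4m.$$
By (8), $\theta\le\rho$. So condition (ii) holds in this case too.

Finally, $V(x_0)<0$, and
$$\frac{\gamma}{\ell\tau^2}=k\tau=(\gamma k^2/\ell)^{1/3}\ge2^{-1/3}.$$
Therefore $1+2W(x_0)+2k\rho=1+(1/m+4\sqrt m)k\tau\le6\sqrt m\,k\tau$, and the last quantity exceeds $4$. □

**4.3. A budget for more than $2r$ constraints.** After a reflection, at most $r$ coordinates of $y$ are negative. A large multiplier, however, requires $m-r$ negative coordinates. When $m>2r$, such points arise only through averaging, which loses energy. We measure the loss with a one-sided version of the squared $r$-support norm of Argyriou, Foygel, and Srebro [AFS12].

**PROPOSITION 3.** *Let $m>2r$ and $\ell=0$. For every $A$, there is a budget for which Theorem 1 applies with $T=4\sqrt k$.*

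*Proof.* Define
$$\psi(y)=\sup_{v\in\Re^m}\Big\{2\langle v,y\rangle-\sum_j(v_j)_+^2-\max_{|J|=r}\sum_{j\in J}(v_j)_-^2\Big\}.$$
This function is convex. It is finite because the subtracted terms total at least $\|v\|^2/m$. Taking $v=y$ gives
$$\psi(y)\ge\|y\|^2+\sum_{j\notin J}(y_j)_-^2,\tag{10}$$
where $J$ indexes $r$ largest values of $(y_j)_-$.

If $y$ has at most $r$ negative coordinates, then $\psi(y)=\|y\|^2$. To see the upper bound, use $2v_jy_j\le y_j^2+(v_j)_-^2$ when $y_j<0$, and $2v_jy_j\le y_j^2+(v_j)_+^2$ otherwise. By Lemma 3(b), this applies to $\tilde y$.

Let $U(x)=2u^2+\psi(y)$. Since $m>2r$, there is an index $j\notin I\cup J$. By Lemma 3(e) and (10),
$$U(\tilde x)\le\tilde u^2+u^2+\|y\|^2\le U(x)-(u^2-\tilde u^2)-(y_j)_-^2.$$
If $\theta>0$, Lemma 3(a), (b) give $\varphi(\bar u)\ge0$ and $(y_j)_-\ge(\theta-\varphi(\bar u))_+$. Hence, by Lemma 3(d),
$$\theta^2\le\big(\theta-\varphi(\bar u)\big)_+^2+2\theta\varphi(\bar u)\le(y_j)_-^2+(u^2-\tilde u^2).$$
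It follows that $U(\tilde x)\le U(x)-\theta^2$, and this also holds when $\theta=0$.

Set $W=\frac{\sqrt k}2U$ and $\rho=\frac1{2\sqrt k}$. Condition (ii) follows from $\theta\le\frac{\sqrt k}2\theta^2+\rho$. Condition (i) holds because gradient steps change only $s$. Finally, $1+2W(x_0)+2k\rho=1+3\sqrt k\le4\sqrt k$. □

## 5. Sampling schemes for two constraints.

In this section $m=2$, and the sets are indexed by $w\in\{+1,-1\}$. Let $\mathcal F_t$ be generated by the indices and sample gradients of iterations $0,\dots,t-1$. Fix $q\in[0,1/2]$ and $\sigma\in[0,1]$.

**ASSUMPTION 2.** *The index $w_0$ is uniformly distributed, and $\mathbf P(w_t=w_{t-1}\mid\mathcal F_t)=q$ for $t\ge1$. The noise $\zeta_t=g_t-\nabla f(x_t)$ satisfies*
$$\mathbf E[\zeta_t\mid\mathcal F_t,w_t]=0,\qquad\mathbf E\big[\|\zeta_t\|^2\mid\mathcal F_t,w_t\big]\le\sigma^2.$$

**5.1. Relaxation matched to the chain.** We take the relaxation parameter to be essentially $2(1-q)$. This gives ordinary projections for independent sampling and near-reflections for cyclic sampling.

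**PROPOSITION 4.** *Let Assumptions 1 and 2 hold, and let $\omega=\max\{2q,1/k\}$. Run Algorithm 1 with*
$$\beta_t=2-\omega,\qquad\alpha_t=\alpha=\min\big\{(\eta\omega k)^{-1/2},\ (L\eta k)^{-1/3},\ (\sigma^2k)^{-1/2}\big\},$$
*where entries with $L=0$ or $\sigma=0$ are omitted. Then $\hat x=\frac1{2k}\sum_{t<k}(x_t+z_t)$ satisfies*
$$\mathbf E[\mathrm{err}(\hat x)]\le\frac{2200}{\alpha k}.$$

*Proof.* Translate so that $x^*=0$. Note that $\alpha<1$ and $1\le\beta_t<2$. Define
$$p_t=\Pi_{w_t}z_t,\quad v_t=z_t-p_t,\quad h_t=x_t-\tfrac\alpha2\nabla f(x_t),\quad D_t=\nabla f(x_t)-\nabla f(0),$$
so that
$$x_t=p_t+v_t+\alpha g_t,\qquad x_{t+1}=p_t-(1-\omega)v_t.\tag{11}$$
Let $\Gamma=\sqrt{\omega k}\ge1$ and $M^2=\max\{1,\max_{t\le k}\mathbf E\|x_t\|^2\}$. The number $M$ is finite because $\|x_{t+1}\|\le\|x_t\|+\alpha\|g_t\|$. Fix $j\in\{1,\dots,k\}$. All sums below run over $t=0,\dots,j-1$, and $\bar h=\frac1j\sum h_t$.

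*Step 1 (optimality).* By (4),
$$\mathbf E\|x_{t+1}\|^2\le\mathbf E\big[\|x_t\|^2-2\alpha\langle\nabla f(x_t),h_t\rangle-\omega\|v_t\|^2\big]+\alpha^2\sigma^2.$$
Apply the left inequality of (5) to $(x_t,0)$ and the right one to $(x_t,h_t)$. This gives
$$\langle\nabla f(x_t),h_t\rangle\ge f(h_t)-f^*+\tfrac1{2L}\|D_t\|^2-\tfrac18L\alpha^2.$$
Summing and using the convexity of $f$, we obtain
$$\mathbf E\|x_j\|^2+2\alpha j\,\mathbf E[f(\bar h)-f^*]+\sum\mathbf E\Big[\omega\|v_t\|^2+\frac\alpha L\|D_t\|^2\Big]\le1+k\alpha^2\sigma^2+kL\alpha^3\le3.\tag{12}$$

*Step 2 (the signed sum of the projections).* Let $\xi_t=w_t+(1-2q)w_{t-1}$. Then $\mathbf E[\xi_t\mid\mathcal F_t]=0$ and $\mathbf E[\xi_t^2\mid\mathcal F_t]\le4q$. We have
$$(2-2q)\sum w_t=w_0-w_j+\sum\xi_{t+1}.$$
So $S=|\sum w_t|$ satisfies $(\mathbf ES^2)^{1/2}\le2+2\sqrt{qk}\le4\Gamma$.

By (11),
$$w_tx_t-w_{t+1}x_{t+1}+\xi_{t+1}x_{t+1}=w_t\big(x_t+(1-2q)x_{t+1}\big)=w_t\big((2-2q)p_t+\omega_1v_t+\alpha g_t\big),$$
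where $\omega_1=1-(1-2q)(1-\omega)\in[0,2\omega]$. Sum this identity and write $g_t=D_t+\nabla f(0)+\zeta_t$. The martingale sums $\sum\xi_{t+1}x_{t+1}$ and $\sum w_t\zeta_t$ have expected norms at most $2\Gamma M$ and $\sigma\sqrt k$. The boundary terms contribute at most $2M$, and $\alpha\nabla f(0)\sum w_t$ contributes at most $4\Gamma$. Since $2-2q\ge1$,
$$\mathbf E\Big\|\sum w_tp_t\Big\|\le B:=8M\Gamma+2\omega\sum\mathbf E\|v_t\|+\alpha\sum\mathbf E\|D_t\|+\alpha\sigma\sqrt k.\tag{13}$$

*Step 3 (feasibility).* For each sign, the point $\frac1{j+S}\sum(1\pm w_t)p_t$ is a convex combination of $0$ and points of $X_{\pm1}$. By linear regularity, $\hat p=\frac1{j+S}\sum p_t$ therefore satisfies $j\,\mathrm d(\hat p)\le\sqrt\eta\,\|\sum w_tp_t\|$.

Moreover, $(j+S)(\bar h-\hat p)=S\bar h+\sum(h_t-p_t)$, and (11) gives
$$2(h_t-p_t)=x_t-x_{t+1}+\omega v_t+\alpha\zeta_t.$$
By the Cauchy–Schwarz inequality, $\mathbf E[S\|\bar h\|]\le4\Gamma(M+\frac12)\le6M\Gamma$. Hence
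$$j\,\mathbf E\|\bar h-\hat p\|\le6M\Gamma+M+\tfrac\omega2\sum\mathbf E\|v_t\|+\tfrac12\alpha\sigma\sqrt k\le B.$$
Together with (13), this gives $j\,\mathbf E[\mathrm d(\bar h)]\le2\sqrt\eta\,B$.

*Step 4 (combine the estimates).* Let $\kappa=\alpha\sqrt\eta$. The choice of $\alpha$ gives
$$\kappa\le\kappa\Gamma\le1,\qquad kL\alpha\kappa^2\le1,\qquad\alpha\sigma\sqrt k\le1.$$
By (3) and Step 3, replacing $f(\bar h)-f^*$ by $\mathrm{err}(\bar h)$ in (12) adds at most $8\kappa B$ to the right side. We absorb the sums in $B$ by means of
$$16\kappa\|v_t\|-\|v_t\|^2\le64\kappa^2,\qquad8\kappa\|D_t\|-\|D_t\|^2/L\le16L\kappa^2.$$
The result is
$$\mathbf E\|x_j\|^2+2\alpha j\,\mathbf E[\mathrm{err}(\bar h)]\le3+64M+64+16+8=91+64M.$$
This holds for every $j\le k$, and $\mathrm{err}\ge0$. Thus $M^2\le91+64M$, so $M\le66$.

Taking $j=k$ now gives $\mathbf E[\mathrm{err}(\bar h)]\le2158/(\alpha k)$. Finally, $\hat x-\bar h=-\frac\alpha{2k}\sum\zeta_t$. Passing from $\bar h$ to $\hat x$ therefore adds at most $\sigma/\sqrt k\le1/(\alpha k)$ to the expected error. □

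**5.2. The cost of random repetitions.** We now show that no deterministic choice of parameters removes the dependence on $q$.

**PROPOSITION 5.** *Let $q\in(0,1/2]$ and $k\ge\eta$. There is a problem in $\Re^3$ satisfying Assumption 1, with a linear objective and two polyhedral sets, that has the following property. Under Assumption 2 with exact gradients, and for all deterministic $\alpha_t\ge0$, $\beta_t\in[0,2]$, and output weights,*
$$\mathbf E[\mathrm{err}(\hat x)]\ge\frac3{64}\sqrt{\frac{q\eta}k}.$$

*Proof.* Let $\gamma=\sqrt\eta/4$ and $\delta=\frac14\sqrt{q/k}$. For $x=(u,a,s)$, set
$$f(x)=s,\qquad X_w=\{x\mid s\ge\gamma|\delta u-wa|\},\qquad x_0=(1,0,0).$$
Any $x$ becomes feasible when $s$ is raised by $\sqrt{1+2\gamma^2}\max_w\|x-\Pi_wx\|$. So Assumption 1 holds with $x^*=0$. On $X$ we have $s\ge\gamma\delta|u|$. Since $\gamma\delta\le1$, it follows that $\mathrm{err}(x)\ge\gamma\delta u$ everywhere.

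Every outer normal $v$ of $X_w$ has components satisfying $v^u=-\delta wv^a$ and $v^s\le0$. As in Lemma 3(e), reflections do not increase $u^2+a^2$. Thus all iterates lie in $C=\{x\mid u^2+a^2\le1\}$, and both projections preserve $C$.

Let $Q$ be the rotation of the $(u,a)$-plane, through the angle $2\arctan\delta$, that maps $X_{+1}$ onto $X_{-1}$. Then $\Pi_{-1}=Q\Pi_{+1}Q^{-1}$, and $Q^{\pm1}$ move points of $C$ by at most $2\delta$. Hence
$$\|\Pi_{+1}z-\Pi_{-1}z\|\le4\delta\qquad\forall\,z\in C.\tag{14}$$

Fix $t$. The index chain is stationary and reversible, so we can couple two copies $w,w'$ backward in time, starting from $w'_t=-w_t$. While they disagree, both switch with probability $1-2q$, and each is the only one to switch with probability $q$. Once they agree, they move together. The number $N$ of disagreements at times $0,\dots,t$ then satisfies $\mathbf EN\le1/(2q)$.

Run the algorithm with both copies, and let $v_t=z_t-\Pi_{w_t}z_t$ and $v_t'=z_t'-\Pi_{w'_t}z_t'$. By nonexpansiveness and (14), each disagreement adds at most $8\delta$ to the distance between the runs. Thus $\|v_t-v_t'\|\le8\delta N$. The runs have the same distribution, so
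$$2\,\big|\mathbf E[w_tv_t^a]\big|=\big|\mathbf E\big[w_t\big(v_t^a-(v_t')^a\big)\big]\big|\le4\delta/q.$$
Since $u_{t+1}=u_t+\beta_t\delta w_tv_t^a$, we obtain $\mathbf Eu_{t+1}\ge\mathbf Eu_t-4\delta^2/q$. Therefore $\mathbf Eu_t\ge3/4$ for all $t\le k$. The points $x_t$ and $z_t$ have the same first coordinate, so $\mathbf E[\mathrm{err}(\hat x)]\ge\frac34\gamma\delta$. □

## 6. Tight rates of convergence.

We first collect the results for exact gradients and the full class of methods.

**THEOREM 2** (rates with $r$ constraints at a time). *Let $1\le r<m$, $\eta\ge4$, $L\in[0,1]$, $A\ge1$, and $AL\le1$.*

(a) *For $k\ge\eta$, the supremum of $\inf_{x\in\mathcal R_k}\mathrm{err}(x)$ over the problems satisfying Assumption 1 is*
$$\Theta\Big(\frac{\sqrt\eta}k+\Big(\frac{L\eta}{k^2}\Big)^{1/3}\Big)\ \text{ if }m\le2r,\qquad\Theta\Big(\sqrt{\frac\eta k}\Big)\ \text{ if }m>2r.$$
*The constants depend only on $m$. The lower bounds are attained with polyhedral cones in $\Re^{m+2}$.*

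(b) *If $L>0$, there are a single problem in $\Re^{m+2}$ satisfying Assumption 1 and a constant $c>0$ such that*
$$\mathrm{err}(x)\ge\frac{c}{k^{2/3}\ln^4(k+1)}\qquad\forall\,k\ge1,\ x\in\mathcal R_k.$$
*If $m>2r$, there is such a problem with a linear objective and with $k^{1/2}$ in place of $k^{2/3}$.*

*Proof.* We apply Theorem 1(a) to each budget.

- Proposition 1 with $\ell=0$ gives the lower bound $\gamma/(16mk)$.
- If $Lk\ge\gamma$, Proposition 2 with $\ell=L$ gives $(L\gamma^2/k^2)^{1/3}/(24m^{3/2})$. If $Lk<\gamma$, then $(L\gamma^2/k^2)^{1/3}<\gamma/k$, and the first bound suffices.
- If $m>2r$, Proposition 3 gives $\gamma/(16m\sqrt k)$.

All three quantities are below $1/2$ because $k\ge\eta$. This proves the lower bounds in (a). Part (b) follows in the same way from Theorem 1(b). The finitely many $k<\gamma/L$ are covered because the sets $\mathcal R_k$ increase with $k$.

If $m\le2r$, partition the constraints into two nonempty blocks of size at most $r$. The two intersections are linearly regular with constant $\eta$. Proposition 4 with $q=\sigma=0$ gives the upper bound.

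If $m>2r$, we use the standard argument for the most distant set. Take $x^*=0$, $\beta_t=1$, and $\alpha_t=\alpha=(\eta k)^{-1/2}$, and let $X_{w_t}$ be the set farthest from $z_t$. By (4), convexity, and $f(x_t)\ge f(z_t)-\alpha$,
$$\begin{aligned}\|x_{t+1}\|^2&\le\|x_t\|^2-2\alpha\big(f(z_t)-f^*\big)+3\alpha^2-\mathrm d^2(z_t)/\eta\\&\le\|x_t\|^2-2\alpha\big(f(z_t)-f^*+2\,\mathrm d(z_t)\big)+7\eta\alpha^2.\end{aligned}$$
Summing, and using (3) and the convexity of $f+2\mathrm d$, we find that the average of the $z_t$ has error at most $4\sqrt{\eta/k}$. □

The condition $AL\le1$ does not affect the exponents. For any larger finite $A$, the lower bounds hold with $\ell=1/A$ in place of $L$, and the upper bounds are unchanged.

We now return to the stochastic algorithm.

**THEOREM 3** (rate of Algorithm 1 for two constraints). *Let $m=2$, $k\ge\eta\ge4$, $L,\sigma\in[0,1]$, and $q\in[0,1/2]$. Let*
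$$E_k=\inf\ \sup\ \mathbf E[\mathrm{err}(\hat x)].$$
*The infimum is over deterministic $\alpha_t\in[0,1]$, $\beta_t\in[0,2]$, and output weights in Algorithm 1. The supremum is over problems and sampling processes satisfying Assumptions 1 and 2. Then, with absolute constants,*
$$E_k=\Theta\left(\frac{\sqrt\eta}{k}+\Big(\frac{L\eta}{k^2}\Big)^{1/3}+\sqrt{\frac{q\eta}{k}}+\frac{\sigma}{\sqrt k}\right).$$

*Proof.* The upper bound is Proposition 4. For the lower bound, it suffices to treat each term separately. The first two follow from Theorem 2(a) with $r=A=1$, since $\hat x\in\mathcal R_k$ when the gradients are exact. The third follows from Proposition 5.

The fourth is the classical two-point bound (cf. [NY83]). Let both sets be $[-1,1]$, let $x_0=0$, and let $f(x)=\pm\epsilon x$ with $\epsilon=\sigma/(2\sqrt k)$. Add independent Gaussian noise of variance $\sigma^2$ to the gradients. The two laws of the $k$ samples have Kullback–Leibler divergence $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two errors are at least $\epsilon(1\pm\Pi\hat x)$, so their expectations sum to at least $\epsilon$. Hence $E_k\ge\sigma/(4\sqrt k)$. □

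Two consequences are worth noting. With exact gradients and fixed $\eta$ and $L>0$, the order $k^{-2/3}$ is attained precisely when $q=\mathcal O(k^{-1/3})$. With noisy gradients and cyclic sampling, the leading term $\sigma/\sqrt k$ does not involve $\eta$, whereas independent sampling necessarily costs $\sqrt{\eta/k}$.

## 7. Conclusions.

For smooth Lipschitz objectives and two linearly regular constraints, we have found the worst-case order of the gradient method of Wang and Bertsekas under the best deterministic parameters. Conditioning, curvature, constraint sampling, and gradient noise each contribute one term. With exact gradients and $L>0$, the exponent improves from $1/2$ to $2/3$. No combination of relaxed projections, convex averaging, and gradient or proximal steps with bounded stepsizes improves it further. Within this class, an improvement over $1/2$ for many constraints requires projecting onto at least half of them at once.

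Three questions remain open. We have not determined the sharp dependence on $m$ and $r$, or the correct logarithmic factor for a fixed problem. We also do not know whether unbounded stepsizes allow Algorithm 1 to pass the exponent $2/3$.

## REFERENCES

[AFS12] A. Argyriou, R. Foygel, and N. Srebro, *Sparse prediction with the k-support norm*, in Advances in Neural Information Processing Systems 25, 2012.

[BCC12] J.-B. Baillon, P. L. Combettes, and R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal., 262 (2012), pp. 400–408.

[CN26] A. Chakraborty and A. Nedić, *Randomized feasibility methods for constrained optimization with adaptive step sizes*, arXiv:2601.20076, 2026.

[DY16] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163.

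[DY17] D. Davis and W. Yin, *A three-operator splitting scheme and its optimization applications*, Set-Valued Var. Anal., 25 (2017), pp. 829–858.

[FG17] M. Fält and P. Giselsson, *Optimal convergence rates for generalized alternating projections*, in Proceedings of the 56th IEEE Conference on Decision and Control, 2017.

[KBB18] A. Kundu, F. Bach, and C. Bhattacharyya, *Convex optimization over intersection of simple sets: Improved convergence rate guarantees via an exact penalty approach*, in Proceedings of AISTATS, 2018; arXiv:1710.06465.

[LM79] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[Ned11] A. Nedić, *Random algorithms for convex minimization problems*, Math. Program. Ser. B, 129 (2011), pp. 225–253.

[Nes04] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

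[NY83] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[PY24] L. Peng and W. Yin, *Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares*, arXiv:2405.16020, 2024.

[Ryu20] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., 182 (2020), pp. 233–273.

[WB16] M. Wang and D. P. Bertsekas, *Stochastic first-order methods with random constraint projection*, SIAM J. Optim., 26 (2016), pp. 681–717.

[WCLG15] M. Wang, Y. Chen, J. Liu, and Y. Gu, *Random multi-constraint projection: Stochastic gradient methods for convex optimization with many constraints*, arXiv:1511.03760, 2015.
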